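\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{example}{section}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\Pb{\mathbb P}
\def\E{\mathbb E}
\def\LL{\mathcal L}
\def\FF{\mathcal F}
\def\EE{\mathcal E}
\def\bx{{\boldsymbol x}}
\def\bv{{\boldsymbol v}}
\def\be{{\boldsymbol e}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Unconditional Cucker-Smale Flocking Under Leadership and Random Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A flock with an overall leader moves in discrete time. Each bird averages its velocity with those of its leaders in a fixed directed graph. The coefficients are random and bounded, and their conditional expectations are at least a nonincreasing function $\psi$ of the distance. For hierarchical graphs and $\psi(r)=p(1+r)^{-\alpha}$, Dalmao and Mordecki obtained almost sure flocking when $\alpha<1$, and for restricted initial velocities when $\alpha=1$. Under their bounds on the time step and on the coefficients, we prove that a hierarchical flock flocks almost surely, for every initial state and all such coefficients, if and only if $\psi$ is not integrable. We also give upper and lower bounds, with the same exponential term, for the worst case tail of its diameter. Among the graphs in which every bird has a path to the overall leader, we determine exactly those for which the integral criterion holds. On each of the others, flocking can fail for every $\alpha>1/2$. For a large class of them we find the exact critical exponent.
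\end{abstract}

\section{Introduction}

Take $k\ge2$ birds in $\R^d$, $d\ge1$, with positions $\bx_1,\dots,\bx_k$ and velocities $\bv_1,\dots,\bv_k$. In the model of Cucker and Smale \cite{CS}, with time step $h>0$, the state is updated by
\begin{equation}\label{eq:model}
\begin{cases}
\bx_i[t+1]=\bx_i[t]+h\bv_i[t],\\
\bv_i[t+1]=\bv_i[t]+h\sum_{j}a_{ij}[t+1]\,(\bv_j[t]-\bv_i[t]),
\end{cases}
\end{equation}
where $a_{ij}$ decays as a power of the distance between birds $i$ and $j$. The birds flock if their velocities approach a common value and their relative positions converge. Shen \cite{Shen} studied this system when birds respond only to superiors in a hierarchy, and Cucker and Dong \cite{CD} enlarged the range of powers for which such a system flocks.

Dalmao and Mordecki \cite{DM} made the coefficients of the hierarchical model random. They assume that $h\le1/(k-1)$, that $0\le a_{ij}\le1$, and that on every link of the hierarchy the expectation of $a_{ij}[t+1]$ given the past is at least $\psi(\|\bx_i[t]-\bx_j[t]\|)$, with
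\begin{equation}\label{eq:power}
\psi(r)=\frac{p}{(1+r)^\alpha},\qquad 0<p\le1,\quad\alpha\ge0.
\end{equation}
Their theorem gives almost sure flocking for $\alpha<1$, with a stretched exponential bound on the velocities. For $\alpha=1$ it requires a smallness condition on the initial velocities, which becomes stronger as $k$ grows.

We ask for which functions $\psi$, and on which graphs, these assumptions force flocking from every initial state. We keep an overall leader to which every bird has a path, but we allow cycles. The answers are the following.
\begin{itemize}
\item For a hierarchy, the necessary and sufficient condition on a nonincreasing $\psi$ is $\int_0^\infty\psi=\infty$, and the convergence is then exponential. In particular no smallness is needed at $\alpha=1$.
\item The same criterion holds exactly when each strongly connected component either has at most two birds, or is a two-way chain led from outside only at one end. On every other graph flocking can fail for all $\alpha>1/2$.
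\item If the largest component not of these two types has $n$ birds, then $\int_0^\infty\psi^{n-1}=\infty$ is sufficient. The exponent $1/(n-1)$ is optimal whenever some bird of that component has a leader outside it and two neighbours inside it.
\end{itemize}
For hierarchies we also estimate the probability that the flock spreads beyond a given distance. At $\alpha=1$ the estimate shows that the series of expected velocities, on which the proof in \cite{DM} rests, can diverge although flocking is almost sure.

The closest later results concern deterministic models in continuous time. The condition $\int^\infty\psi=\infty$ appears in Ha and Liu \cite{HL} for the complete graph, and in Pignotti and Reche Vallejo \cite{PR} for hierarchies. We borrow from \cite{HL} the idea of comparing the velocity dissipated with the integral of $\psi$ over the distance travelled. Cycles below an overall leader were introduced, in discrete time, by Li and Xue \cite{LX}. On a general graph of depth $\gamma$, Dong and Qiu \cite{DQ} obtain flocking from all initial states for $\alpha<1/\gamma$. Cotil \cite{Cotil} replaces $\gamma$ by a coalescence diameter, and Cicolani, Continelli and Pignotti \cite{CCP} cover $\alpha\le1/\gamma$ with delays and persistently excited links. Our conditions do not involve the depth.

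Particular mechanisms of random failure or switching are treated in \cite{CDMS,DHJK,HM,MH}. Touri and Langbort \cite{TL} prove convergence of history dependent averaging under a balance condition, which we do not assume. To our knowledge, the criteria above are new for the class of interactions of \cite{DM}.

Section 2 sets up the model. The results are stated in Section 3, illustrated in Section 4 and proved in Section 5. Section 6 concludes.

\section{Preliminaries}

\subsection{Flocks under Rooted Leadership (RL-flocks)}

Each bird $i$ has a fixed set of leaders $\LL(i)\subset\{1,\dots,k\}\setminus\{i\}$. If $j\in\LL(i)$ we write $i\to j$, call this a \emph{link}, and say that $i$ and $j$ are \emph{neighbours}. If there is no link from $i$ to $j$, then $a_{ij}=0$.

\begin{definition}[\cite{LX,Shen}]
A flock is an \emph{RL-flock} if $\LL(1)=\emptyset$ and there is a directed path from every other bird to bird $1$. It is an \emph{HL-flock} (under hierarchical leadership) if, in addition, $i\to j$ implies $j<i$.
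\end{definition}

A \emph{group} is a strongly connected component of the graph, other than $\{1\}$. A \emph{gate} of a group $C$ is a bird of $C$ having a leader outside $C$. In an RL-flock every group has a gate.

\begin{definition}
A group $C$ of $n\ge1$ birds is a \emph{file} if its birds can be listed as $c_1,\dots,c_n$ so that $c_1$ is the only gate and the links inside $C$ are exactly $c_s\to c_{s+1}$ and $c_{s+1}\to c_s$, $1\le s<n$. We put $\nu(C)=1$ if $C$ is a file and $\nu(C)=n-1$ otherwise. The \emph{index} of the flock is $\nu=\max_C\nu(C)$.
\end{definition}

The groups of an HL-flock are single birds, so its index is $1$. Throughout the paper we assume, as in \cite{DM}, that
\begin{equation}\label{eq:conditions}
0<h\le\frac1{k-1},\qquad 0\le a_{ij}[t]\le1.
\end{equation}
The initial state is deterministic, and $\FF_t$ is the $\sigma$-algebra generated by the positions and velocities up to time $t$. A \emph{kernel} is a nonincreasing function $\psi\colon[0,\infty)\to[0,1]$. Random coefficients are \emph{admissible} for $\psi$ if they satisfy \eqref{eq:conditions} and
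\begin{equation}\label{eq:key}
\E(a_{ij}[t+1]\mid\FF_t)\ge\psi(\|\bx_i[t]-\bx_j[t]\|)
\end{equation}
for all links $i\to j$ and all $t\ge0$. By the tower property it is enough to verify \eqref{eq:key} for a larger filtration.

\begin{remark}\label{rem:adapted}
Replacing $a_{ij}[t+1]$ by $\E(a_{ij}[t+1]\mid\FF_{t+1})$ preserves \eqref{eq:model}, \eqref{eq:conditions} and \eqref{eq:key}, with the same trajectories. When proving a statement about all admissible coefficients, we therefore take $a_{ij}[t]$ to be $\FF_t$-measurable.
\end{remark}

\subsection{Change of coordinates}

Bird $1$ has constant velocity. Hence $x_i=\bx_i-\bx_1$ and $v_i=\bv_i-\bv_1$ also solve \eqref{eq:model}, with $x_1=v_1=0$. Put $\|v\|_\infty=\max_i\|v_i\|$ and
$$
D[t]=\max_{i,j}\|x_i[t]-x_j[t]\|,\qquad V[t]=\max_{i,j}\|v_i[t]-v_j[t]\|.
$$
We write $D_0=D[0]$, $V_0=V[0]$ and $D^*=\sup_tD[t]$. Note that $\|v[t]\|_\infty\le V[t]\le2\|v[t]\|_\infty$.

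\begin{definition}
There is \emph{flocking} if $\|v[t]\|_\infty\to0$ and $x[t]$ converges. For a given graph, kernel, time step and dimension, flocking is \emph{unconditional} if it has probability one for every initial state and all admissible coefficients.
\end{definition}

\subsection{Basic results}

By \eqref{eq:conditions}, each new velocity is a convex combination of the old ones, so $V[t]$ and $\|v[t]\|_\infty$ are nonincreasing. Moreover
\begin{equation}\label{eq:length}
\|x_i[t]-x_j[t]\|\le D_0+h\sum_{s<t}\|v_i[s]-v_j[s]\|,
\end{equation}
and $\sum_t\|v[t]\|_\infty<\infty$ implies flocking. If $\phi\ge0$ is nonincreasing, $w_t\ge0$ and $R_t=R_0+h\sum_{s<t}w_s$, then comparison with a Riemann sum gives
\begin{equation}\label{eq:riemann}
h\sum_{t\ge0}\phi(R_t)w_t\ge\int_{R_0}^{R_\infty}\phi(r)\,dr.
\end{equation}

The next lemma is a form of L\'evy's extension of the Borel-Cantelli lemma.

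\begin{lemma}\label{lem:levy}
Fix $m\ge1$ and $c>0$, and let $Y_t\in[0,c]$ be $\FF_{t+m}$-measurable. If $\sum_tY_t<\infty$ a.s., then $\sum_t\E(Y_t\mid\FF_t)<\infty$ a.s.
\end{lemma}

\begin{proof}
Treating each residue class modulo $m$ separately, we may take $m=1$. With $S_t=\sum_{s<t}Y_s$, for every integer $K\ge1$,
$$
\E\sum_t\mathbf 1_{\{S_t\le K\}}\E(Y_t\mid\FF_t)=\E\sum_t\mathbf 1_{\{S_t\le K\}}Y_t\le K+c.
$$
Almost surely there is a $K$ for which all the indicators equal $1$.
\end{proof}

\begin{lemma}\label{lem:link}
Let the coefficients be admissible for a kernel with $\int_0^\infty\psi=\infty$. For a link $i\to j$ put $w_t=\|v_i[t]-v_j[t]\|$. If $\sum_ta_{ij}[t+1]w_t<\infty$ a.s., then $\sum_tw_t<\infty$ a.s.
\end{lemma}

\begin{proof}
Let $R_t=D_0+h\sum_{s<t}w_s$. Lemma \ref{lem:levy}, \eqref{eq:key} and \eqref{eq:length} give $\sum_t\psi(R_t)w_t<\infty$ a.s. By \eqref{eq:riemann}, $R_\infty<\infty$ a.s.
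\end{proof}

\section{Main Results}

We start with the sufficient condition. Its case $\nu=1$ contains Theorem 1 of \cite{DM}.

\begin{theorem}\label{th:1}
Consider an RL-flock of index $\nu$ and a kernel such that
\begin{equation}\label{eq:integral}
\int_0^\infty\psi(r)^\nu\,dr=\infty.
\end{equation}
Then flocking is unconditional. Moreover, for every initial state and all admissible coefficients, almost surely
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\frac1t\log\|v[t]\|_\infty\le-\frac1{k-1}\Big(\frac h2\,\psi(D^*+V_0)\Big)^{k-1}<0.
\end{equation}
\end{theorem}

\begin{theorem}\label{th:2}
Consider an RL-flock and a kernel in one of the following situations:
\begin{enumerate}
\item[\rm(a)] $\int_0^\infty\psi<\infty$;
\item[\rm(b)] $\nu\ge2$, and $\psi(r)\le(1+r)^{-\alpha}$ with $\alpha>1/2$;
\item[\rm(c)] some group of $n$ birds has a gate with at least two neighbours in the group, and $\psi(r)\le(1+r)^{-\alpha}$ with $\alpha>1/(n-1)$.
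\end{enumerate}
Then, for every $\varepsilon>0$, there are an initial state and admissible coefficients with values in $\{0,1\}$ such that $\Pb(\lim_t\|v[t]\|_\infty>0)\ge1-\varepsilon$.
\end{theorem}

\begin{corollary}\label{cor:1}
For an RL-flock the following are equivalent:
\begin{enumerate}
\item[\rm(i)] every group is a file or has two birds;
\item[\rm(ii)] flocking is unconditional precisely for the kernels with $\int_0^\infty\psi=\infty$;
\item[\rm(iii)] flocking is unconditional for some kernel \eqref{eq:power} with $\alpha>1/2$.
\end{enumerate}
In particular, {\rm(ii)} holds for every HL-flock.
\end{corollary}

\begin{corollary}\label{cor:2}
Consider an RL-flock such that either $\nu\le2$, or some group $C$ with $\nu(C)=\nu$ has a gate with at least two neighbours in $C$. For the kernel \eqref{eq:power}, flocking is unconditional if and only if $\alpha\le1/\nu$.
\end{corollary}

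Our last theorem measures how far a hierarchy can spread. Put
$$
S=D_0+h\sum_{t\ge0}V[t].
$$
Then $D^*\le S$, and there is flocking when $S<\infty$.

\begin{theorem}\label{th:3}
Consider an HL-flock and a kernel $\psi$. Assume $V_0>0$ and $q:=1-\psi(D_0)>0$, and define
$$
J(r)=\frac1{hV_0}\int_{D_0}^r\log\frac1{1-\psi(s)}\,ds,\qquad D_0<r\le\infty.
$$
For all admissible coefficients and all $r$ with $J(r)<\infty$,
\begin{equation}\label{eq:upper}
\Pb(S\ge r)\le e\Big(1+\frac{J(r)}q\Big)^{(k-1)/h}e^{-J(r)}.
\end{equation}
Conversely, on the same graph there are an initial state with diameters $D_0,V_0$ and admissible coefficients such that, for all these $r$,
\begin{equation}\label{eq:lower}
\Pb(D^*\ge r)\ge q\,e^{-J(r)}.
\end{equation}
\end{theorem}

For a given $h$, the function $J$ depends neither on the hierarchy nor on the number of birds. If $\psi$ is integrable, for instance if $\alpha>1$, the choice $r=\infty$ bounds the probability that flocking fails. This bound is exponentially small in $1/V_0$ when $J(\infty)>0$.

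\begin{corollary}\label{cor:3}
Consider an HL-flock with $\psi(r)=p/(1+r)$, $0<p<1$. Fix $D_0\ge0$, $V_0>0$ and $\kappa>0$. Then $\E S^\kappa<\infty$ for all initial states with these diameters and all admissible coefficients if and only if $\kappa<p/(hV_0)$. In particular, $\sum_t\E\|v[t]\|_\infty<\infty$ is guaranteed exactly when $hV_0<p$.
\end{corollary}

\section{Examples}

\begin{example}[Random failures at and beyond the critical power]
Let $\psi_{ij}[t]=\psi(\|x_i[t]-x_j[t]\|)$. The examples of \cite{DM} use two mechanisms. In one, $a_{ij}[t+1]$ is $\psi_{ij}[t]$ times an independent variable in $[0,1]$ with mean at least $p$. In the other, $a_{ij}[t+1]$ equals $p$ with conditional probability $\psi_{ij}[t]$ and vanishes otherwise. Both are admissible for $p\psi$. Hence on a hierarchy both flock almost surely from every initial state when $\psi(r)=1/(1+r)$, and even when $\psi(r)=1/((1+r)\log(e+r))$.
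\end{example}

\begin{example}[A chain with feedback]
Let $k\ge4$, $\LL(i)=\{i-1,i+1\}$ for $1<i<k$, and $\LL(k)=\{k-1\}$. Birds $2,\dots,k$ form a file. Flocking is thus unconditional exactly for $\alpha\le1$, although the depth is $k-1$. If the single link $k\to2$ is added, the gate $2$ has two neighbours in its group, and the range shrinks to $\alpha\le1/(k-2)$.
\end{example}

\begin{example}[Followers that see everybody]
Let $k\ge4$, and let each bird $i>1$ have all other birds as leaders. The depth is $1$, but by Corollary \ref{cor:2} the critical exponent is $1/(k-2)$. The deterministic continuous time model on this graph flocks for every nonintegrable kernel \cite[Theorem 3.4]{Cotil}. So the threshold under \eqref{eq:key} can be much smaller than the deterministic one.
\end{example}

\section{Proofs}

We first record a contraction estimate. Part (b) is the usual propagation along a spanning tree from the theory of consensus.

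\begin{lemma}\label{lem:tree}
Let the coefficients be admissible. Let $b_0,\dots,b_{n-1}$ be an enumeration of a set $B$ of $n\ge2$ birds in which each $b_s$, $s\ge1$, has a leader $b_s^*\in\{b_0,\dots,b_{s-1}\}$, all these choices being $\FF_t$-measurable. Put
$$
A_t=\prod_{s=1}^{n-1}a_{b_sb_s^*}[t+s].
$$
\begin{enumerate}
\item[\rm(a)] If $R$ is $\FF_t$-measurable and bounds all distances within $B$ at time $t$, then $\E(A_t\mid\FF_t)\ge\psi(R+V_0)^{n-1}$.
\item[\rm(b)] Let $Q_\tau$ be stochastic matrices on $B$ with $Q_\tau(i,i)\ge\delta>0$ and $Q_\tau(i,j)\ge\delta a_{ij}[\tau+1]$. Suppose that $z_i[\tau+1]\le\sum_jQ_\tau(i,j)z_j[\tau]+\varepsilon_\tau$ for all $i\in B$ and all $\tau$. Then $Z=\max_{i\in B}z_i$ satisfies
$$
Z[t+n-1]\le Z[t]-\delta^{n-1}A_t\,(Z[t]-z_{b_0}[t])+\sum_{\tau=t}^{t+n-2}\varepsilon_\tau.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Up to time $t+n-2$ the distances within $B$ are at most $R+(n-2)hV_0\le R+V_0$. Condition successively on $\FF_{t+n-2},\dots,\FF_t$, using \eqref{eq:key} and Remark \ref{rem:adapted}.

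(b) Let $y^0_i=Z[t]-z_i[t]\ge0$ and $y^s=Q_{t+s-1}y^{s-1}$. By induction,
$$
z_i[t+s]\le Z[t]-y_i^s+\sum_{\tau=t}^{t+s-1}\varepsilon_\tau.
$$
We have $y^s_i\ge\delta y_i^{s-1}$ for all $i$, and $y^s_{b_s}\ge\delta a_{b_sb_s^*}[t+s]\,y^{s-1}_{b_s^*}$. A second induction shows that the entries $b_0,\dots,b_s$ of $y^s$ are at least $\delta^sy^0_{b_0}\prod_{\sigma=1}^sa_{b_\sigma b_\sigma^*}[t+\sigma]$. Take $s=n-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
As $\psi\le1$, condition \eqref{eq:integral} gives $\int_0^\infty\psi^m=\infty$ for $1\le m\le\nu$. Order the groups so that each link leaving a group ends at bird $1$ or in an earlier group. We prove by induction over the groups that $\sum_t\|v_i[t]\|<\infty$ for every bird. All assertions of convergence are almost sure.

Fix a group $C$ of $n$ birds. Let $\varepsilon_t$ be the maximum of $\|v_j[t]\|$ over the birds $j\notin C$ that lead a bird of $C$. By the induction hypothesis, $\sum_t\varepsilon_t<\infty$. Let $V_C[t]$ be the diameter of the velocities in $C$. We first show that
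\begin{equation}\label{eq:inner}
\sum_tV_C[t]<\infty.
\end{equation}
This is trivial for $n=1$, so let $n\ge2$.

\emph{Case 1: $C$ is a file.} We use a truncated form of Harten's total variation argument \cite{Harten}. Put $u_1=v_{c_1}$ and $u_s=v_{c_s}-v_{c_{s-1}}$ for $2\le s\le n$. With the coefficients taken at time $t+1$, put
$$
f_1=h\sum_{j\notin C}a_{c_1j},\qquad f_s=ha_{c_sc_{s-1}}\ \ (2\le s\le n),\qquad g_s=ha_{c_sc_{s+1}}\ \ (1\le s<n).
$$
Set $f_0=g_0=g_n=0$ and $u_0=u_{n+1}=0$. The vector $b=h\sum_{j\notin C}a_{c_1j}v_j[t]$ has norm at most $\varepsilon_t$, and
$$
v_{c_s}[t+1]=v_{c_s}[t]-f_su_s[t]+g_su_{s+1}[t]+\mathbf 1_{\{s=1\}}b.
$$
Subtracting consecutive equations,
\begin{multline*}
u_s[t+1]=(1-f_s-g_{s-1})u_s[t]+f_{s-1}u_{s-1}[t]\\
+g_su_{s+1}[t]+(\mathbf 1_{\{s=1\}}-\mathbf 1_{\{s=2\}})b.
\end{multline*}
Here $1-f_s-g_{s-1}\ge0$, because $f_1\le1$ and, since $k\ge3$, $h\le1/2$. Take norms and sum over $s\le l$. The quantity $T_l=\sum_{s=1}^l\|u_s\|$ satisfies
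$$
T_l[t+1]\le T_l[t]-f_l\|u_l[t]\|+g_l\|u_{l+1}[t]\|+2\varepsilon_t.
$$
Let $2\le l\le n$ and suppose that $\sum_t\|u_{l+1}[t]\|<\infty$, as is the case for $l=n$. Summing in $t$ gives $\sum_ta_{c_lc_{l-1}}[t+1]\|u_l[t]\|<\infty$, and Lemma \ref{lem:link} gives $\sum_t\|u_l[t]\|<\infty$. Descending from $l=n$ to $l=2$ we obtain \eqref{eq:inner}.

\emph{Case 2: $C$ is not a file.} Now $n-1\le\nu$. Let $\be$ be one of the $2d$ signed coordinate vectors, and put $z_i[t]=\max(0,\be\cdot v_i[t])$. Define a stochastic matrix on $C$ by $Q_t(i,j)=ha_{ij}[t+1]$ for $i\ne j$. Since $n\le k-1$, its diagonal entries are at least $1-(n-1)h\ge h$. By convexity of the positive part,
$$
z_i[t+1]\le\sum_{j\in C}Q_t(i,j)z_j[t]+\varepsilon_t,\qquad i\in C.
$$
At each time $t$ let $b_0$ minimize $z_i[t]$ over $C$. Strong connectivity provides an enumeration of $C$ as in Lemma \ref{lem:tree} starting from $b_0$. Write $\omega_{\be}[t]=\max_Cz_i[t]-\min_Cz_i[t]$. Summing Lemma \ref{lem:tree}(b) over $t$, with $\delta=h$, we get
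$$
h^{n-1}\sum_tA_t\,\omega_{\be}[t]\le(n-1)\Big(V_0+\sum_t\varepsilon_t\Big)<\infty.
$$
Let $R_t=D_0+V_0+h\sum_{s<t}V_C[s]$. Lemma \ref{lem:levy}, Lemma \ref{lem:tree}(a) and \eqref{eq:length} yield
$$
\sum_t\psi(R_t)^{n-1}\omega_{\be}[t]<\infty.
$$
The sum of $|z_i-z_j|$ over the $2d$ choices of $\be$ is the $\ell^1$ norm of $v_i-v_j$. Hence $\sum_{\be}\omega_{\be}[t]\ge V_C[t]$, and $\sum_t\psi(R_t)^{n-1}V_C[t]<\infty$. As $\int_0^\infty\psi^{n-1}=\infty$, inequality \eqref{eq:riemann} gives \eqref{eq:inner}.

\emph{End of the induction.} For any $n\ge1$, take a gate $i$ of $C$ and a link $i\to j$ with $j\notin C$. Separating the leaders of $i$ inside and outside $C$,
$$
\|v_i[t+1]\|\le(1-ha_{ij}[t+1])\|v_i[t]\|+\varepsilon_t+V_C[t].
$$
Therefore $\sum_ta_{ij}[t+1]\|v_i[t]\|<\infty$. Since $\|v_j[t]\|\le\varepsilon_t$, Lemma \ref{lem:link} applies to this link and gives $\sum_t\|v_i[t]\|<\infty$. By \eqref{eq:inner} the same holds for all birds of $C$. This completes the induction and proves flocking. In particular $D^*<\infty$.

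\emph{The rate.} Put $z_i=\|v_i\|$. Let $Q_t$ be the stochastic matrix on all $k$ birds whose off-diagonal entries are $ha_{ij}[t+1]$ for $j\ne1$ and $ha_{i1}[t+1]/2$ for $j=1$. Its diagonal entries are at least $h/2$. Since $z_1=0\le z_i$, we have $z[t+1]\le Q_tz[t]$. Apply Lemma \ref{lem:tree} with $\delta=h/2$ and a fixed enumeration of the flock that starts at $b_0=1$:
$$
\|v[t+k-1]\|_\infty\le\big(1-(h/2)^{k-1}A_t\big)\|v[t]\|_\infty,
$$
where $\E(A_t\mid\FF_t)\ge\psi(D[t]+V_0)^{k-1}$. Let $t$ run over the multiples of $k-1$. By the strong law for bounded martingale differences, the averages of these $A_t$ have lower limit at least $\psi(D^*+V_0)^{k-1}$. This number is positive, because a nonintegrable kernel has no zeros. As $\|v[t]\|_\infty$ is nonincreasing, \eqref{eq:rate} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}: Case {\rm(a)}]
The construction applies to any RL-flock and any kernel, and also proves \eqref{eq:lower}. Fix $V_0>0$, a number $D_0$ with $q=1-\psi(D_0)>0$, and a unit vector $\be$. Give all birds $i>1$ the position $D_0\be$ and the velocity $V_0\be$. Links between these birds always have coefficient $1$. The links to bird $1$ share a coefficient in $\{0,1\}$. If it has vanished up to time $t$, it equals $1$ at time $t+1$ with probability $\psi(D_0+hV_0t)$. Once equal to $1$, it stays so. These coefficients are admissible.

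Let $D_0<r<\infty$ and $T=\lceil(r-D_0)/(hV_0)\rceil$. If the shared coefficient vanishes during the first $T$ steps, then $D[T]\ge r$. By monotonicity of $\psi$, this event has probability
$$
q\prod_{t=1}^{T-1}\big(1-\psi(D_0+hV_0t)\big)\ge q\,e^{-J(r)}.
$$
Letting $r\to\infty$, we see that with probability at least $qe^{-J(\infty)}$ no velocity ever changes. This proves \eqref{eq:lower}. If $\psi$ is integrable, then $qe^{-J(\infty)}\to1$ as $D_0\to\infty$, which proves (a).
\end{proof}

For cases (b) and (c) we make a group preserve a velocity different from that of its outside leaders. The velocity is stored in several birds, and is restored from an intact copy whenever one of them is disturbed. That directed interactions can prevent consensus is known from Moreau \cite{Moreau}. Here we must also respect \eqref{eq:key}, and for this we make every link that starts in the group grow linearly.

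Fix a group $C$ of $n\ge3$ birds, and let $\EE$ be the set of links that start in $C$. The \emph{move} along a link $i\to j$ of $\EE$ transforms a set $U\subset C$ into $U\cup\{i\}$ if $j\in U$, and into $U\setminus\{i\}$ otherwise. These are the transitions of the voter model \cite{Liggett}. We call $U$ \emph{$m$-accessible} if $|U|\ge m$ and $U$ is obtained from $C$ by a possibly empty sequence of moves through sets of at least $m-1$ elements. A set \emph{separates} a link if it contains exactly one of its ends.

\begin{lemma}\label{lem:moves}
If $C$ is not a file, every link of $\EE$ is separated by a $2$-accessible set. If a gate of $C$ has at least two neighbours in $C$, every link of $\EE$ is separated by an $(n-1)$-accessible set.
\end{lemma}

\begin{proof}
The set $C$ separates the links that leave $C$, so we only consider links inside $C$.

Suppose that $C$ is not a file. Let $\dist(i)$ be the length of a shortest directed path from $i$ to the outside of $C$. Name the ends of the given link $u,w$, with $l=\dist(u)\le\dist(w)$. Take a path $u=c_l\to\dots\to c_1$ with $\dist(c_s)=s$. It avoids $w$, and $c_1,\dots,c_l$ can be removed from $C$ by successive moves. If $l\le n-2$, the resulting set is as required. Otherwise $C=\{c_1,\dots,c_{n-1},w\}$, and there are two possibilities.

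If $\dist(w)=n-1$, then $w\to c_{n-2}$, so $u$ and $w$ play the same role. By strong connectivity some $c_s$ with $s\le n-2$ has one of them as a leader, say $w$. Remove $c_1,\dots,c_{n-1}$ and then add $c_s$. This gives $\{c_s,w\}$.

If $\dist(w)=n$, put $c_n=w$. Then $c_n\to c_{n-1}$, the only gate is $c_1$, and each link $c_s\to c_{s'}$ has $s'\ge s-1$. If no link had $s'\ge s+2$, strong connectivity would force all the links $c_s\to c_{s+1}$, and $C$ would be a file. So take a link $c_s\to c_{s'}$ with $s'\ge s+2$. Remove $c_1,\dots,c_{s'-1}$, add $c_s$, and then remove $c_{s'},\dots,c_{n-1}$. This gives $\{c_s,w\}$, again with $s\le n-2$.

In both cases all intermediate sets contain $w$, and the final set has two elements and omits $u$. This proves the first assertion.

For the second, let $g$ be a gate with two neighbours in $C$. It is enough to show that $C\setminus\{b\}$ is $(n-1)$-accessible for every $b\in C$. For $b=g$ one move suffices. If $i\to j\to l$ inside $C$ and $i\ne l$, we pass from $C\setminus\{j\}$ to $C\setminus\{i\}$ by removing $i$ and adding $j$, through a set of $n-2$ elements. So for $b\ne g$ we only need a directed walk $b\to\dots\to g\to l$ in $C$ that never returns to the bird it has just left.

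If $g$ has two leaders in $C$, take a shortest path from $b$ to $g$ and choose $l$ different from its penultimate bird. Otherwise $g$ has exactly one leader $l$ in $C$, and $i\to g$ for some $i\in C\setminus\{l\}$. A shortest path from $l$ to $i$ avoids $g$, since from $g$ it would return to $l$. Hence $g\to l$ lies on a directed cycle of length at least $3$. Follow a shortest path from $b$ to this cycle, and then the cycle until $g\to l$ has been traversed.
\end{proof}

From now on all motion takes place along one line, which we identify with $\R$. Start with $v_i[0]=1$ for $i\in C$ and $v_i[0]=0$ otherwise, and give coefficient $1$ to all links not in $\EE$. No path that leaves $C$ returns to it, so the outside leaders of $C$ keep velocity $0$.

\begin{lemma}\label{lem:construction}
Let $m\ge2$ and $\beta>1/m$, and suppose that each link of $\EE$ is separated by an $m$-accessible set. Then there are deterministic numbers $\mu_i$, vanishing outside $C$, and random coefficients on $\EE$ with values in $\{0,1\}$, not depending on the positions, such that:
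\begin{enumerate}
\item[\rm(i)] $\mu_i\ne\mu_j$ for every link $i\to j$ of $\EE$;
\item[\rm(ii)] given all random choices up to time $t$, each link of $\EE$ has coefficient $1$ at time $t+1$ with probability at least $(t+1)^{-\beta}/|\EE|$;
\item[\rm(iii)] almost surely $M:=\lim_t\max_{i\in C}v_i[t]>0$, and $t^{-1}\sum_{s<t}v_i[s]\to M\mu_i$ for all $i\in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_1,\dots,U_L$ be the $m$-accessible sets. Take a periodic sequence $W_1,W_2,\dots$ of these sets in which $U_l$ occurs $2^l$ times per period. Let $\mu_i$ be the proportion of its terms that contain $i$. Uniqueness of binary expansions gives (i). For each $U_l$ fix a sequence of moves as in the definition of accessibility, omitting moves that leave the set unchanged. Let $N\ge n$ bound the lengths of these sequences.

\emph{Step 1: the coefficients.} Divide time into consecutive rounds $r=1,2,\dots$. Put $\eta_r=(r+1)^{-2}$, and let $\ell_r$ be the least integer with $(1-h)^{\ell_r}\le\eta_r/N$. Here $h\le1/3$, and $\ell_r$ is asymptotic to a positive multiple of $\log r$. Round $r$ has $N\ell_r$ steps, and its \emph{target} is $W_{\lfloor\sqrt r\rfloor}$. To \emph{execute} a link $i\to j$ in round $r$ is to give it coefficient $1$, and the other links of $\EE$ coefficient $0$, for $\ell_r$ steps. Only $v_i$ changes. It moves monotonically towards $v_j$, and their difference is multiplied by at most $\eta_r/N$.

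Independently of everything else, each step of round $r$ is an \emph{accident} with probability $r^{-\beta}$. At an accident, a uniformly chosen link of $\EE$ has coefficient $1$ and the others have coefficient $0$. The step from $t$ to $t+1$ belongs to a round $r\le t+1$, so (ii) holds.

Each accident counts as one \emph{alarm}. Each round $r=s^2-1$, after which the target may change, carries one additional alarm. A round with no alarms is \emph{quiet}. Every round has one of three plans.
\begin{itemize}
\item \emph{Repair}, in round $1$ and after each round that is not quiet. Enumerate $C$ as in Lemma \ref{lem:tree}, starting from a bird $b_0$ of largest velocity, and execute $b_s\to b_s^*$ for $s=1,\dots,n-1$.
\item \emph{Build}, after each quiet repair round. Execute the links of the moves that lead from $C$ to the target.
\item \emph{Rest}, in all other rounds. The plan is empty.
\end{itemize}
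The plan is followed until it is finished or an accident occurs. In the remaining steps of the round, except at accidents, all coefficients on $\EE$ are $0$.

\emph{Step 2: alarms are sparse.} We claim that, almost surely, for every $w\ge1$,
\begin{equation}\label{eq:sparse}
\text{rounds $r,\dots,r+w$ carry at most $m-1$ alarms for all large $r$.}
\end{equation}
For fixed $w$ and $j$, the probability of at least $j$ accidents in this window is $O((r^{-\beta}\log r)^j)$. For $j=m$ this is summable in $r$. For large $r$ a window contains at most one round $s^2-1$, and each such round lies in at most $w+1$ windows. The probability of at least $m-1$ accidents in one of those windows is $O((s^{-2\beta}\log s)^{m-1})$. This is summable in $s$, since $2\beta(m-1)>2(m-1)/m\ge1$. The Borel-Cantelli lemma proves \eqref{eq:sparse}.

As $w$ is arbitrary, the quiet rounds have density one. Infinitely many rounds are not quiet, so there are infinitely many quiet repair rounds.

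\emph{Step 3: effect of the plans.} Let $M_r$ be the largest velocity in $C$ at the start of round $r$. The sequence $M_r$ is nonincreasing. It lies in $(0,1]$, because $v_i[t+1]\ge(1-h)v_i[t]$ for $i\in C$.

In a repair plan, by induction on $s$, the bird $b_s$ moves towards a velocity of at least $(1-\eta_r/N)^{s-1}M_r$, and a completed execution leaves it with at least $(1-\eta_r/N)^sM_r$. Since $(1-\eta_r/N)^N\ge1-\eta_r$, we obtain:
\begin{itemize}
\item[(R)] While a repair plan is followed, no velocity in $C$ falls below $1-\eta_r$ times its value at the start of the round. If the plan is completed, all velocities in $C$ are at least $(1-\eta_r)M_r$.
\end{itemize}

Let $\rho$ be a quiet repair round, and put $\theta_\rho=(1-\eta_\rho)(1-\eta_{\rho+1})M_\rho$. After $s$ executions in the build round $\rho+1$, by induction on $s$, the birds of the current set have velocity at least $(1-\eta_{\rho+1}/N)^s(1-\eta_\rho)M_\rho$, and the other birds of $C$ have velocity at most $s\eta_{\rho+1}/N$. During a move, the birds in the smaller of the two sets involved keep their velocities. Hence:
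\begin{itemize}
\item[(B)] While the plan of round $\rho+1$ is followed, at least $m-1$ birds of $C$ have velocity at least $\theta_\rho$. If the plan is completed, the birds of the target, of which there are at least $m$, have velocities in $[\theta_\rho,M_\rho]$, and the other birds of $C$ have velocities in $[0,\eta_{\rho+1}]$.
\end{itemize}

\emph{Step 4: $M>0$.} Let $\rho<\rho'$ be consecutive quiet repair rounds, with $\rho$ large, and let $r$ be the first round after $\rho$ that is not quiet. None of the rounds $r,\dots,\rho'-1$ is quiet, and all except the first are repairs. By \eqref{eq:sparse} with $w=m+1$, there are at most $m-1$ of them, and together they contain at most $m-1$ accidents. If $r=\rho+1$ they contain at most $m-2$ accidents, because round $\rho-1$ also carries an alarm.

When the plan of round $r$ stops, (B) provides $m$ birds of velocity at least $\theta_\rho$ if $r>\rho+1$, and $m-1$ such birds if $r=\rho+1$. An accident changes the velocity of only one bird of $C$. So in both cases one of these birds is affected by no accident in rounds $r,\dots,\rho'-1$. Applying (R) to it,
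$$
M_{\rho'}\ge\theta_\rho\prod_{\sigma=r+1}^{\rho'-1}(1-\eta_\sigma)\ge M_\rho\prod_{\sigma=\rho}^{\rho'-1}(1-\eta_\sigma).
$$
Since $\prod_\sigma(1-\eta_\sigma)>0$, iteration gives $M=\lim_rM_r>0$.

\emph{Step 5: averages.} Suppose that rounds $r-2,r-1,r$ are quiet. Then $r$ is a rest round. It ends a run of quiet rounds made of a repair $\rho$, a build $\rho+1$, and rests, during which the target does not change. Also $\rho\to\infty$ as $r\to\infty$. By (B), uniformly over the steps of such rounds,
$$
v_i[t]-M\,\mathbf 1_{\{i\in W_{\lfloor\sqrt r\rfloor}\}}\longrightarrow0,\qquad i\in C.
$$
The remaining rounds have density zero. As $\ell_r$ is asymptotic to a multiple of $\log r$, they occupy a vanishing fraction of time. Finally, the block of rounds $s^2\le r<(s+1)^2$ has a duration asymptotic to a constant times $s\log s$. Thus a single block is negligible compared with the time elapsed before it, and the residues of $s$ modulo the period of $(W_s)$ occupy asymptotically equal fractions of time. This proves (iii).
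\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}: Cases {\rm(b)} and {\rm(c)}]
In case (b), take a group of at least three birds that is not a file, and put $m=2$. In case (c), take the given group, for which $n\ge3$, and put $m=n-1$. Choose $1/m<\beta<\alpha$ and apply Lemmas \ref{lem:moves} and \ref{lem:construction}. Start from the positions $x_i[0]=\lambda\mu_i$, with $\lambda>0$. For every link $i\to j$ of $\EE$, almost surely,
$$
\frac{x_i[t]-x_j[t]}{\mu_i-\mu_j}=\lambda+hMt+o(t),
$$
where the last two terms do not depend on $\lambda$. Let $\Omega_\lambda$ be the event that
\begin{equation}\label{eq:far}
|x_i[t]-x_j[t]|\ge\big(|\EE|(t+1)^\beta\big)^{1/\alpha}
\end{equation}
for all $t\ge0$ and all links of $\EE$. The right-hand side is $o(t)$ and $M>0$. Hence almost surely $\Omega_\lambda$ occurs for all large $\lambda$, and we can fix $\lambda$ with $\Pb(\Omega_\lambda)\ge1-\varepsilon$.

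Now modify the coefficients: as soon as \eqref{eq:far} fails for some link, set all later coefficients equal to $1$. Before that time,
$$
\psi(|x_i[t]-x_j[t]|)\le(t+1)^{-\beta}/|\EE|
$$
on $\EE$, so \eqref{eq:key} follows from Lemma \ref{lem:construction}(ii). From that time on, and on links outside $\EE$, it is trivial. The modified coefficients are therefore admissible. On $\Omega_\lambda$ no modification takes place, and $\|v[t]\|_\infty\ge M>0$ for all $t$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:1} and \ref{cor:2}]
Statement (i) of Corollary \ref{cor:1} means that $\nu=1$. It implies (ii) by Theorems \ref{th:1} and \ref{th:2}(a). Taking $\alpha=1$ shows that (ii) implies (iii), and (iii) implies (i) by Theorem \ref{th:2}(b).

For the kernel \eqref{eq:power}, condition \eqref{eq:integral} reads $\alpha\le1/\nu$. Necessity in Corollary \ref{cor:2} is part (a) of Theorem \ref{th:2} when $\nu=1$, part (b) when $\nu=2$, and part (c) otherwise.
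\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
The bound \eqref{eq:lower} was obtained with Theorem \ref{th:2}(a). For \eqref{eq:upper} we use the subflocks $\{1,\dots,l\}$ of \cite{Shen,DM}, but all at once. Let $V_l[t]$ be the diameter of $v_1[t],\dots,v_l[t]$, so that $V_1=0$ and $V_k=V$.

Fix $l\ge2$, and let $K$ be the convex hull of $v_1[t],\dots,v_{l-1}[t]$. For $j<l$ we have $v_j[t+1]\in K$. Also $v_l[t+1]=(1-\sigma)v_l[t]+\sigma w$, with $w\in K$ and $\sigma=h\sum_ja_{lj}[t+1]\in[0,1]$. Therefore
\begin{equation}\label{eq:nested}
V_l[t+1]\le V_l[t]-\sigma\,(V_l[t]-V_{l-1}[t]).
\end{equation}
Choose a leader $j(l)$ of each bird $l\ge2$, and put
$$
\xi_t=\sum_{l=2}^ka_{l\,j(l)}[t+1]\,(V_l[t]-V_{l-1}[t]),\qquad R_t=D_0+h\sum_{s<t}V[s].
$$
The differences $V_l-V_{l-1}$ are nonnegative and add up to $V$. Using \eqref{eq:key} and \eqref{eq:length}, and summing \eqref{eq:nested} over $l$ and $t$, we obtain
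\begin{equation}\label{eq:xi}
0\le\xi_t\le V[t],\qquad\E(\xi_t\mid\FF_t)\ge\psi(R_t)V[t],\qquad h\sum_t\xi_t\le(k-1)V_0.
\end{equation}

For $0\le\zeta\le1$ let $\phi_\zeta=-\log(1-(1-\zeta)\psi)$, a nonnegative nonincreasing function on $[D_0,\infty)$. Fix $\zeta>0$. By Jensen's inequality for the power $V[t]/V_0\le1$, and since $\zeta^y\le1-(1-\zeta)y$ on $[0,1]$,
$$
\E(\zeta^{\xi_t/V_0}\mid\FF_t)\le\Big(\E(\zeta^{\xi_t/V[t]}\mid\FF_t)\Big)^{V[t]/V_0}\le e^{-\phi_\zeta(R_t)V[t]/V_0}.
$$
When $V[t]=0$ the two outer terms both equal $1$. It follows that
$$
\prod_{s<t}\zeta^{\xi_s/V_0}\,e^{\phi_\zeta(R_s)V[s]/V_0}
$$
is a supermartingale starting at $1$. By \eqref{eq:xi}, monotone convergence and \eqref{eq:riemann},
$$
\E\exp\Big(\frac1{hV_0}\int_{D_0}^S\phi_\zeta\Big)\le\zeta^{-(k-1)/h}.
$$
On $[D_0,\infty)$ we have $\psi\le\phi_0$ and $1-\psi\ge q$, so
$$
\phi_\zeta=\phi_0-\log\Big(1+\frac{\zeta\psi}{1-\psi}\Big)\ge\Big(1-\frac\zeta q\Big)\phi_0.
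$$
Markov's inequality now gives
$$
\Pb(S\ge r)\le\zeta^{-(k-1)/h}\,e^{-(1-\zeta/q)J(r)}.
$$
The choice $\zeta=q/(q+J(r))$ yields \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:3}]
Here $J(r)=\frac p{hV_0}\log r+O(1)$ as $r\to\infty$. By \eqref{eq:upper}, the tail of $S$ is always $O(r^{-p/(hV_0)}(\log r)^{(k-1)/h})$. By \eqref{eq:lower}, it can be at least a positive multiple of $r^{-p/(hV_0)}$. This gives the first assertion. The second is the case $\kappa=1$, since $\|v[t]\|_\infty\le V[t]\le2\|v[t]\|_\infty$.
\end{proof}

\section{Conclusions}

Under the restrictions \eqref{eq:conditions}, a lower bound $\psi$ on the conditional means of the coefficients forces a hierarchy to flock from every initial state exactly when $\psi$ is not integrable. At the critical power, the initial velocities play no role in almost sure flocking. They determine instead which moments of the diameter are guaranteed to be finite.

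Among flocks with rooted leadership, this criterion survives feedback within pairs and along files, and no other kind. Any other group allows a velocity to be stored redundantly, and lowers the critical exponent to $1/2$ or less. The coefficients that achieve this depend on the past, so Theorem \ref{th:2}(b) and (c) make no assertion about independent failures.

One family of graphs is not completely settled. Suppose that $\nu\ge3$ and that, in every group $C$ with $\nu(C)=\nu$, each gate has a single neighbour in $C$. Then our theorems place the critical exponent in $[1/\nu,1/2]$, but do not give its value.

\end{document}
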